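# WHAT ONE SCALAR GATED ORTHOGONAL CELL CAN COMPUTE: AN EXACT CRITERION FOR FINITE-STATE TASKS WITH A LINEAR READOUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Orthogonal weights and scalar gates keep the gradients of a Recurrent Neural Network (RNN) under control, but they also restrict what it can compute. We determine this restriction exactly for finite-state tasks and the Scalar Gated Orthogonal RNN (SGORNN). The model is one ReLU cell with an arbitrary orthogonal matrix of any size, positive gates summing to one, one-hot inputs and a linear readout. It must work at all sequence lengths, in exact arithmetic. We first prove that a finite-state target can be uniformly approximated if and only if it is star-free and the effect of changing a prefix converges along every continuation. We then prove that a regular language can be recognized with a margin if and only if it is star-free and an explicit system of linear inequalities is feasible. Both criteria are decidable in time polynomial in the size of the syntactic monoid. In particular, a Boolean function of independently overwritten bits is recognizable exactly when it is a linear threshold function. A hidden layer in the readout, or a second cell, suffices for every star-free language.

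## 1 INTRODUCTION

Orthogonal and unitary recurrent matrices are a standard remedy for exploding gradients (Arjovsky et al., 2016; Lezcano-Casado & Martínez-Rubio, 2019). Another remedy is the scalar gated residual connection of FastRNN (Kusupati et al., 2018). The SGORNN architecture (Anonymous, n.d.) combines the two. Its motivation was representation capacity: the orthogonal VPRNN model needed two stacked cells on long sequences (Taylor-Melanson et al., 2021), and experiments suggested that one gated cell could replace them. This leaves a basic question open. Which tasks can one such cell solve at every length, and which require more?

Emami et al. (2019) showed that an orthogonal ReLU network can reproduce any contractive one. Contractive networks forget at an exponential rate, so their result does not address lasting memory. Exact descriptions of lasting memory are known for other architectures. The star-free languages are the regular languages captured by cascades of tanh neurons with positive recurrent weights (Knorozova & Ronca, 2024), and those modelled by finite-precision state space models with nonnegative gates (Sarrof et al., 2024). Averaged updates, which include ours, have been shown to force aperiodicity in test-time training (arXiv:2612.10530). The two characterizations allow a nonlinear output network or several layers, and their answer depends only on the syntactic monoid of the task.

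SGORNN has one cell and a linear readout, and its answer is of a different kind. The AND and the XOR of two stored bits have the same syntactic monoid. We show that SGORNN recognizes the first and cannot recognize the second at any width. The class of recognized languages is not even closed under intersection.

In summary, we give necessary and sufficient conditions for both regression and classification. The classification condition extends linear separability from Boolean functions to automata. The proofs have two main new ingredients. One is a construction of registers inside a single orthogonal cell that keep their content indefinitely and can be queried a bounded number of times without delay. The other reduces the search over all networks to one finite linear program. The classical tools we use are credited where they appear.

Section 2 defines the model and states the theorems. Section 3 applies them to three tasks, and Section 4 concludes. Appendix A contains the proofs.

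## 2 REPRESENTATION CAPACITY OF SGORNN

Let $\Sigma$ be a finite alphabet, and let $\mathbf x_t$ be the one-hot encoding of the $t$-th letter $a_t$ of a word $w$. A SGORNN computes

$$\mathbf h_t=\alpha\,\sigma(\mathbf W\mathbf x_t+\mathbf U\mathbf h_{t-1}+\mathbf b)+\beta\,\mathbf h_{t-1},\qquad \mathbf h_0=\mathbf 0,\qquad \hat y(w)=\mathbf v^\top\mathbf h(w)+v_0, \tag{1}$$

where $\sigma$ is the ReLU, $\mathbf U$ is orthogonal and $\mathbf h(w)$ is the final state. The network *recognizes* a language $L$ if $\hat y\ge1$ on $L$ and $\hat y\le-1$ on its complement. Any positive margin can be rescaled to this one.

Throughout, we fix $\alpha\in(0,1)$ and set $\beta=1-\alpha$. This is the boundary of the region $\alpha+\beta\le1$ in which Anonymous (n.d.) bounds the gradients. In the interior, and hence under the stronger constraint $\beta\le1-2\alpha$ of that paper, the cell is a strict contraction. Membership in a recognized language then depends only on a suffix of bounded length.

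A *finite-state target* is a function $f:\Sigma^*\to\mathbb R$ with finitely many values and regular level sets. Identify $w$ and $w'$ when $f(xwz)=f(xw'z)$ for all words $x,z$. The classes $[w]$ form a finite monoid $M$, the *syntactic monoid*, and we write $f(w)=F([w])$. For a language we take $f$ to be its indicator.

The monoid is *aperiodic* if $s^{k+1}=s^k$ for all $s\in M$ and all large $k$. This holds exactly when the level sets are star-free, or equivalently definable in first-order logic with the order on positions (Schützenberger, 1965; McNaughton & Papert, 1971).

We write $s\,\mathcal R\,s'$ if $sM=s'M$, and $s\,\mathcal L\,s'$ if $Ms=Ms'$. The $\mathcal R$-class of $s$ is $R(s)$. Thus $xs\,\mathcal R\,x$ says that the effect of reading $s$ after $x$ can be undone by further input.

### 2.1 Regression

We say that $f:\Sigma^*\to\mathbb R$ *settles* if, for all words $u,u'$ and every infinite sequence of letters $z_1z_2\cdots$, the difference

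$$f(uz_1\cdots z_t)-f(u'z_1\cdots z_t)$$

converges as $t\to\infty$. Fading memory would require the limit to be zero. Here it may be any number.

**Theorem 1** *For a finite-state target $f$, the following are equivalent.*

*(a) For every $\varepsilon>0$, some SGORNN satisfies $|\hat y(w)-f(w)|\le\varepsilon$ for all words $w$.*

*(b) $M$ is aperiodic and $f$ settles.*

*(c) $M$ is aperiodic and*

$$F(xs)-F(xs')=F(s)-F(s')\qquad\text{for all }x,s,s'\in M\text{ with }s\,\mathcal R\,s'. \tag{2}$$

*The networks in (a) can be chosen to have bounded hidden states.*

The proof is in Appendix A.1.

### 2.2 Classification

A classifier may output any score with the correct sign, and that score need not be a function of $[w]$. We therefore describe it by intervals. Put $K_{[w]}=[1,\infty)$ for $w\in L$ and $K_{[w]}=(-\infty,-1]$ otherwise.

The *separation system* of $L$ asks for nonempty compact intervals $I_s$, for $s\in M$, and real numbers $\lambda(x,R)$ and $\mu(R)$, for $x\in M$ and $\mathcal R$-classes $R$, such that

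$$I_s=I_{s'}\qquad\text{whenever }s\,\mathcal L\,s', \tag{3}$$

$$\lambda(x,R(s))+I_s\subseteq I_{xs}\qquad\text{whenever }xs\,\mathcal R\,x, \tag{4}$$

$$\mu(R(s))+I_s\subseteq K_s\qquad\text{for all }s. \tag{5}$$

In terms of the endpoints, this is a linear program with $\mathcal O(|M|^2)$ unknowns and constraints.

**Theorem 2** *A regular language is recognized by some SGORNN if and only if its syntactic monoid is aperiodic and its separation system is feasible. In that case, a SGORNN with bounded hidden states recognizes it. The criterion is decidable in polynomial time from the multiplication table of $M$ and its accepting subset.*

The proof is in Appendix A.2. There we also recall why a cell with bounded states recognizes only regular languages. Theorem 2 therefore describes all languages recognized with bounded states.

The necessity parts of both theorems assume no bound on the states. They hold for any initial state, any $\|\mathbf U\|_2\le1$, and any positive gates with $\alpha+\beta\le1$. In particular, they apply to every orthogonal parametrization. The sufficiency parts use general orthogonal matrices, and we do not claim them for the restricted family of VPRNN.

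The next result separates the roles of the readout and the gate. Details are in Appendix A.3.

**Corollary 1**

*(i) One cell followed by a ReLU readout with one hidden layer recognizes a regular language if and only if the language is star-free.*

*(ii) Two stacked cells with a linear readout recognize every star-free language.*

*(iii) One ungated orthogonal cell ($\alpha=1$, $\beta=0$) with a linear readout recognizes a strictly larger class of regular languages than SGORNN.*

## 3 EXAMPLE TASKS

### 3.1 Flip-Flop Memory

In the flip-flop task (Sussillo & Barak, 2013), there are $n$ bits, initially zero, and the letter $(i,b)$ overwrites bit $i$ with $b$. We ask for a function of the current bits.

**Corollary 2** *A real function of the bits can be approximated as in Theorem 1(a) if and only if it is affine. A Boolean function of the bits is recognized by a SGORNN if and only if it is a linear threshold function.*

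Details are in Appendix A.4. On these memories, one cell of any width has exactly the power of a perceptron. It recognizes $b_1\vee b_2$ and $b_3\vee b_4$, but not their conjunction.

### 3.2 Comparing the First and Last Letters

Consider the words over $\{a,b\}$ whose first and last letters agree. This language is star-free. For nonempty words, the $\mathcal R$-class records the first letter and the $\mathcal L$-class records the last. Equations 3 and 5 then ask for a linear separation of XOR, so the system is infeasible.

The failure has a finite-length form that does not involve the width. Along $abab\cdots$, the difference between the outputs for first letters $a$ and $b$ must change by at least $4$ at each step. The two states start at distance at most $\alpha\sqrt2\|\mathbf W\|_2$. By Lemma 1 below, recognition on all words of length at most $T$ requires

$$T\le2+\frac{\alpha^3}{8\beta}\|\mathbf v\|_2^2\|\mathbf W\|_2^2 .$$

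### 3.3 Bracket Matching

Consider well-nested words with finitely many bracket types and nesting depth at most $k\ge1$. The indicator of this language does not settle: compare the empty prefix with an invalid prefix along $()()\cdots$. So it cannot be approximated to arbitrary accuracy.

The language can nevertheless be recognized. Let $\mathrm{depth}(w)$ be a counter of open brackets that saturates at $0$ and $k$. Let $\mathrm{err}(w)$ indicate that $w$ has no valid completion. Both targets are star-free. Both settle, since an error is permanent and two copies of the counter never cross or move apart. Theorem 1 therefore applies to $1-2\,\mathrm{depth}-2\,\mathrm{err}$, which has the required signs.

## 4 CONCLUSIONS

We have characterized the finite-state regression and classification tasks that one SGORNN cell with a linear readout solves at all lengths. There are exactly two obstructions. The cell cannot count periodically, and the effect of an old input on its output must converge. A nonlinear readout removes the second obstruction. For regular languages, unrestricted width and general orthogonal matrices, the scalar gate strictly reduces representation capacity. Its observed benefits therefore need another explanation, such as size, parametrization or ease of training.

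Our constructions use very large widths and weights, and we make no claim about training or rounding errors. Good size bounds remain open, as does the corresponding criterion for the ungated cell with a linear readout.

## REFERENCES

Anonymous. SGORNN: Combining scalar gates and orthogonal constraints in recurrent networks. Manuscript under double-blind review, n.d.

M. Arjovsky, A. Shah, and Y. Bengio. Unitary evolution recurrent neural networks. *ICML*, 2016.

arXiv:2612.10530. Strict stability limits reliable counting with test-time gradient updates. Preprint, 2026.

B. de Vries and J. C. Principe. The gamma model: A new neural model for temporal processing. *Neural Networks*, 5, 1992.

V. Diekert, M. Kufleitner, and B. Steinberg. The Krohn–Rhodes theorem and local divisors. *Fundamenta Informaticae*, 116, 2012.

L. Elsner, I. Koltracht, and M. Neumann. On the convergence of asynchronous paracontractions with application to tomographic reconstruction from incomplete data. *Linear Algebra and its Applications*, 130, 1990.

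M. Emami, M. Sahraee-Ardakan, S. Rangan, and A. K. Fletcher. Input-output equivalence of unitary and contractive RNNs. *NeurIPS*, 2019.

N. A. Knorozova and A. Ronca. On the expressivity of recurrent neural cascades. *AAAI*, 2024.

A. Kusupati, M. Singh, K. Bhatia, A. Kumar, P. Jain, and M. Varma. FastGRNN: A fast, accurate, stable and tiny kilobyte sized gated recurrent neural network. *NeurIPS*, 2018.

M. Lezcano-Casado and D. Martínez-Rubio. Cheap orthogonal constraints in neural networks. *ICML*, 2019.

R. McNaughton and S. Papert. *Counter-Free Automata*. MIT Press, 1971.

L. Meunier, B. Delattre, A. Araujo, and A. Allauzen. A dynamical system perspective for Lipschitz neural networks. *ICML*, 2022.

J.-É. Pin. *Varieties of Formal Languages*. Plenum, 1986.

M. O. Rabin. Probabilistic automata. *Information and Control*, 6, 1963.

Y. Sarrof, Y. Veitsman, and M. Hahn. The expressive capacity of state space models: A formal language perspective. *NeurIPS*, 2024.

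M.-P. Schützenberger. On finite monoids having only trivial subgroups. *Information and Control*, 8, 1965.

D. Sussillo and O. Barak. Opening the black box: Low-dimensional dynamics in high-dimensional recurrent neural networks. *Neural Computation*, 25, 2013.

W. Taylor-Melanson, G. MacDonald, and A. Godbout. Volume-preserving recurrent neural networks (VPRNN). *IJCNN*, 2021.

## A PROOFS OF THE THEOREMS AND DETAILS OF THE COROLLARIES

Norms are Euclidean for vectors and spectral for matrices. The empty word is $\emptyset$. The necessity arguments use only $\|\mathbf U\|\le1$ and $\alpha+\beta=1$ with $\alpha,\beta>0$. The case $\alpha+\beta<1$ reduces to this one by moving the factor $\alpha/(1-\beta)$ inside the ReLU.

### A.1 Proof of Theorem 1

#### Necessity

**Lemma 1** *Let two copies of a cell start from arbitrary states and read the same infinite sequence. The difference $\mathbf d_t$ of their states converges, and $\sum_t\|\mathbf d_t-\mathbf d_{t-1}\|^2\le(\alpha/\beta)\|\mathbf d_0\|^2$.*

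*Proof.* We have $\mathbf d_t=(\beta I+\alpha D_t\mathbf U)\mathbf d_{t-1}$, where $D_t$ is diagonal with entries in $[0,1]$. For any matrix $Q=\beta I+\alpha D\mathbf U$ of this form,

$$\|Q\mathbf d\|^2=\beta\|\mathbf d\|^2+\alpha\|D\mathbf U\mathbf d\|^2-\alpha\beta\|\mathbf d-D\mathbf U\mathbf d\|^2\le\|\mathbf d\|^2-\tfrac\beta\alpha\|Q\mathbf d-\mathbf d\|^2. \tag{6}$$

Summing gives the stated inequality.

For convergence, suppose first that every $D_t$ has entries in $\{0,1\}$. Then only finitely many matrices $Q$ occur, and we use the argument of Elsner et al. (1990). The norms $\|\mathbf d_t\|$ decrease to a limit $r$. Let $\mathbf d$ be a cluster point, so $\|\mathbf d\|=r$.

By Equation 6 and finiteness, there is a ball around $\mathbf d$ that every $Q$ with $Q\mathbf d\ne\mathbf d$ maps to vectors of norm less than $r$. Whenever $\mathbf d_{t-1}$ lies in this ball, the next matrix must therefore fix $\mathbf d$. This gives $\|\mathbf d_t-\mathbf d\|\le\|\mathbf d_{t-1}-\mathbf d\|$, and hence $\mathbf d_t\to\mathbf d$.

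In general, take independent random $\{0,1\}$-diagonal matrices with means $D_t$. The resulting random vectors have means $\mathbf d_t$, are bounded by $\|\mathbf d_0\|$, and converge by the first case. Dominated convergence completes the proof. ■

Thus the output of every SGORNN settles. The next lemma allows nonlinear readouts.

**Lemma 2** *Let $f$ be a finite-state target, and let $G$ be continuous and piecewise affine with finitely many polyhedral pieces. Suppose that each value of $f$ is assigned an interval, that these intervals are at positive distance from each other, and that $G(\mathbf h(w))$ always lies in the interval assigned to $f(w)$. Then $M$ is aperiodic.*

*Proof.* Otherwise there are words $x,y,z$ such that $f(xy^nz)$ is eventually periodic in $n$, with some period $p$, and is not eventually constant. Put $\mathbf k_n=\mathbf h(xy^n)$. Apply Lemma 1 to the initial states $\mathbf k_1,\mathbf k_0$ and the input $yyy\cdots$. It shows that $\mathbf k_{n+1}-\mathbf k_n$ tends to a limit $\mathbf d$.

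Let $G'$ be the map that reads $z$ and then applies $G$. It is Lipschitz, and it is affine on each of some $N$ convex sets covering the state space. For $0\le i\le pN$,

$$G'(\mathbf k_{n+i})=G'(\mathbf k_n+i\mathbf d)+o(1)\qquad(n\to\infty).$$

One of the convex sets contains the points $\mathbf k_n+i\mathbf d$ for $p+1$ consecutive indices, and $G'$ is monotone along these points. For large $n$, the first and last of these indices have the same target value, while some index between them has a different one. This contradicts the separation of the intervals. ■

**(a) implies (b).** Aperiodicity follows from Lemma 2 with $\varepsilon$ small. A uniform limit of functions that settle also settles, by the Cauchy criterion.

**(b) implies (c).** Let $s\,\mathcal R\,s'$ with $s\ne s'$. Choose words with $[w]=s$, $s[y]=s'$, $s'[y']=s$ and $[u]=x$. Compare the prefixes $u$ and $\emptyset$ along $wyy'yy'\cdots$. The difference takes each of the values $F(xs)-F(s)$ and $F(xs')-F(s')$ infinitely often, so they are equal.

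#### Sufficiency

We prove that (c) implies (a) in five steps. The construction also works for $\alpha=1$ and $\beta=0$.

**Step 1: a machine with ordered registers.** A *carry machine* has registers $b^1,\dots,b^n$ with finite ranges and fixed initial values. On each letter, register $j$ is either *kept* or *written*. This decision, and the value written, depend only on the letter and the previous values of $b^1,\dots,b^{j-1}$. If a register is kept, so are all later ones. A write need not change the value.

**Lemma 3** *Let $[\cdot]:\Sigma^*\to M$ be a morphism into a finite aperiodic monoid. There are a carry machine and $M$-valued functions $\pi_j=\pi_j(b^1,\dots,b^j)$, with $\pi_0=1$, such that along every run:*

1. *$\pi_n$ is the image of the input read so far;*
2. *$\pi_{j+1}\in M\pi_j$;*
3. *if a letter $a$ keeps register $j+1$, then $\pi_j$ becomes $\pi_j[a]$.*

*Proof.* We follow the local divisor induction of Diekert et al. (2012), while tracking the writes. Induct lexicographically on $(|M|,|\Sigma|)$. If all letters map to $1$, take $n=0$.

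Otherwise choose a letter $\mathsf c$ with image $c\ne1$. The set $M_c=cM\cap Mc$ is a monoid with product $xc\circ cy=xcy$ and identity $c$. It is aperiodic, since the $k$-th power of $xc$ is $x^kc$. It does not contain $1$, since $cy=1$ would give $c=c^{k+1}y^k=c^ky^k=1$ for large $k$. Thus $|M_c|<|M|$.

By induction, take a machine $X$ for $M$ and the alphabet $\Sigma\setminus\{\mathsf c\}$. Take a machine $Y$ for $M_c$ and the alphabet $M$, where the letter $s$ maps to $csc$. From now on, $s$ denotes the current value of the last function $\pi^X$ of $X$.

List the registers in this order: those of $X$, a flag that starts at $0$, those of $Y$, and a final register $z\in M$. A letter other than $\mathsf c$ advances $X$ and keeps everything else. The letter $\mathsf c$ writes the initial values to all registers of $X$ and writes $1$ to the flag. In addition:

- if the flag was $0$, it writes the initial values to all registers of $Y$ and writes the previous $s$ to $z$;
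- if the flag was $1$, it advances $Y$ on the previous $s$ and keeps $z$.

This is a carry machine. On the registers of $X$, use the functions of $X$. While the flag is $0$, let all later functions equal $s$. Once the flag is $1$, assign $\pi_i^Ys$ to the list consisting of $X$, the flag and the first $i\ge0$ registers of $Y$. Assign $z\pi^Y_{\rm last}s$ to the full list.

Property 2 is inherited, because $M_c\circ\pi_i^Y\subseteq M\pi_i^Y$. Properties 1 and 3 follow from three cases. A letter $a\ne\mathsf c$ advances $X$ and replaces $s$ by $s[a]$. The first $\mathsf c$ writes every register and gives $\pi_n=sc$. A later $\mathsf c$ replaces $s$ by $1$, and replaces $\pi_i^Y$ by $\pi_i^Y\circ csc=\pi_i^Ysc$ whenever the next register is kept. ■

**Step 2: logic on a finite window.** For now, we allow recurrent matrices that are not orthogonal. Call a cell *split* if it starts at zero, has bounded states, and has recurrent matrix $P+N$, where $P$ is an orthogonal projection, $PN=NP=0$ and $\|N\|<1$. Such a matrix has norm at most $1$.

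A *signal* is a bounded real function of the input read so far, written $g_t$, with $g_t=0$ for $t\le0$. Let $\mathcal A$ be the uniform closure of the signals $\mathbf v^\top\mathbf h_t$ of split cells. Let $\mathcal E\subseteq\mathcal A$ be the uniform closure of those with $P\mathbf v=0$. Direct sums of cells show that both are linear spaces. The signals in $\mathcal E$ are the ones we may feed to further neurons.

A *control* is a signal of the form $u_t=g_{t-1}+\theta(a_t)$ for $t\ge1$, with $g\in\mathcal E$ and $\theta:\Sigma\to\mathbb R$. It is *exact* if $g_t=\mathbf v^\top\mathbf h_t$ with $P\mathbf v=0$ in some split cell. Every control is a uniform limit of exact controls.

Suppose $VP=0$, and let $P'$ be an orthogonal projection with $P'G=0$. We may append to a split cell the block

$$\mathbf k_t=\beta\mathbf k_{t-1}+\alpha\,\sigma(P'\mathbf k_{t-1}+GV\mathbf h_{t-1}+W'\mathbf x_t), \tag{7}$$

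provided $\mathbf k$ stays bounded. Indeed, by positive homogeneity we can store $\delta\mathbf k$ in place of $\mathbf k$. The enlarged cell has projection $P\oplus P'$ and remaining part $\begin{pmatrix}N&0\\ \delta GV&0\end{pmatrix}$. It is split for small $\delta>0$.

Define the operators $(Sg)_t=g_{t-1}$ and $\Phi=\alpha(I-\beta S)^{-1}$ on signals.

**Lemma 4** *The space $\mathcal E$ is invariant under $S$ and $\Phi^{-1}$. It contains $u$ and $\sigma(u)$ for every control $u$. It also contains every signal that is, for $t\ge1$, a fixed function of $a_t$ and of finitely many binary signals in $\mathcal E$ at times $t-1,\dots,t-\ell$.*

*Proof.* Appending one neuron with $P'=0$ and taking limits gives $\Phi\sigma(u)\in\mathcal E$. Apply this to $u=\pm Sg$ and subtract. It follows that $\mathcal E$ is invariant under $\Phi S$, and hence under $\Phi=\alpha I+\beta\Phi S$.

We now undo the smoothing with a chain of leaky units, in the spirit of de Vries & Principe (1992). Since $\|S\|\le1$, the complex spectrum of $\Phi$ lies in $\{\alpha/(1-\beta z):|z|\le1\}$. This is a compact subset of the open right half-plane. For small $\tau>0$, the operator $I-\tau\Phi$ therefore has spectral radius less than $1$, and

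$$\Phi^{-1}=\tau\sum_{k\ge0}(I-\tau\Phi)^k$$

converges in operator norm. So $\Phi^{-1}$ preserves $\mathcal E$. This gives $\sigma(u)\in\mathcal E$, then $u=\sigma(u)-\sigma(-u)\in\mathcal E$, and in particular $Sg\in\mathcal E$.

Finally, a conjunction of $r$ binary literals is the ReLU of their sum minus $r-1$. Every function in the last assertion is a linear combination of such conjunctions. ■

**Step 3: lasting memory.** The following update has the form of a convex potential layer (Meunier et al., 2022). We need it inside a split cell, with its nonlinear terms available in $\mathcal E$.

**Lemma 5** *Let $B\in\mathbb R^{r\times n}$ have $\|B\|<1$, let $\mathbf u_t$ be a vector of exact controls, and fix $\mathbf m_0\in\mathbb R^n$. Define*

$$\mathbf p_t=\sigma(B\mathbf m_{t-1}+\mathbf u_t),\qquad \mathbf m_t=\mathbf m_{t-1}-\alpha B^\top\mathbf p_t .$$

*If $\mathbf m$ is bounded over all inputs, then the coordinates of $\mathbf p$ lie in $\mathcal E$ and those of $\mathbf m-\mathbf m_0$ lie in $\mathcal A$.*

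*Proof.* Absorb $B\mathbf m_0$ into the controls, so that $\mathbf m_0=0$. Set

$$C=\tfrac1{\sqrt2}\begin{pmatrix}I\\-I\end{pmatrix}(I-B^\top B)^{1/2},\qquad H=C(C^\top C)^{-1}B^\top,\qquad E=\begin{pmatrix}-B\\C\end{pmatrix},\qquad G=\begin{pmatrix}I\\H\end{pmatrix}.$$

Then $E^\top E=I$, $E^\top G=0$, $C^\top\mathbf 1=0$ and $H^\top\mathbf 1=0$. Append a block as in Equation 7, with $P'=EE^\top$ and preactivation

$$\mathbf z_t=EE^\top\mathbf k_{t-1}-G\mathbf u_t+\begin{pmatrix}0\\ \kappa\mathbf 1\end{pmatrix}.$$

Choose $\kappa$ so that $C\mathbf m_{t-1}-H\mathbf u_t+\kappa\mathbf 1$ is always nonnegative.

If $E^\top\mathbf k_{t-1}=\mathbf m_{t-1}$, then $\sigma(\mathbf z_t)=\mathbf z_t+(\mathbf p_t,0)$. Hence $E^\top\sigma(\mathbf z_t)=\mathbf m_{t-1}-B^\top\mathbf p_t$, which gives $E^\top\mathbf k_t=\mathbf m_t$. By induction this holds for all $t$. It follows that $\mathbf z$ and $\mathbf k$ are bounded, and that the coordinates of $\mathbf m$ lie in $\mathcal A$.

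Moreover, $\mathbf k=\Phi\sigma(\mathbf z)$ and $G^\top\sigma(\mathbf z)=\mathbf p-G^\top G\mathbf u$. Therefore $\mathbf p=\Phi^{-1}G^\top\mathbf k+G^\top G\mathbf u$. Its coordinates lie in $\mathcal E$ by Lemma 4, because $P'G=0$. ■

A *stored bit* is a binary sequence $s_t$ with a fixed initial value, together with two binary *write signals* in $\mathcal E$ that are never both $1$. The first sets $s_t=0$ and the second sets $s_t=1$. If neither is active, then $s_t=s_{t-1}$. We put $s_t=s_0$ for $t<0$.

**Lemma 6**

*(i) Let $s^1,\dots,s^n$ be stored bits, let $a\in\Sigma$, and put $c_t=\mathbb 1[a_t=a]\prod_js^j_{t-1}$. Suppose there is a constant $\nu$ such that, for every input and every $j$, each time interval without a write to $s^j$ contains at most $\nu$ times with $c_t=1$. Then $c\in\mathcal E$.*

*(ii) If $s$ is a stored bit and its increment $s_t-s_{t-1}$ lies in $\mathcal E$, then $s-s_0\in\mathcal A$.*

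*Proof.* (i) Lemma 4 covers $n=0$. Otherwise fix $0<\varepsilon\le1/(8n)$. Choose $\ell$ large, and then $\xi,\delta>0$ small, so that

$$2(1-\alpha/4)^\ell+2\xi+(\nu+1)\delta^2\le\varepsilon. \tag{8}$$

We apply Lemma 5 with $m^j_0=s^j_0$ and two kinds of rows.

*Loading rows.* Bit $j$ is *loading* at time $t$ if it was written at one of the times $t-2,\dots,t-\ell-1$. In that case put $\underline u^j_t=\overline u^j_t=s^j_{t-2}$, which is the last value written at those times. Otherwise put $\underline u^j_t=-2$ and $\overline u^j_t=3$. By Lemma 4, applied at time $t-1$, these are controls. Use the rows

$$p_t^{j,+}=\tfrac12\sigma(m^j_{t-1}-\overline u^j_t),\qquad p_t^{j,-}=\tfrac12\sigma(\underline u^j_t-m^j_{t-1}).$$

*Query rows.* Bit $j$ is *old* at time $t$ if it was not written at any of the times $t-1,\dots,t-\ell-1$. A *pattern* $\omega$ specifies all write signals at these times, with no conflicting writes. It is *good* if every bit that it writes is last written with $1$. Let $O(\omega)$ be the set of bits that it does not write.

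Let $\mathrm{mis}^\omega_t$ be the number of entries in which the actual pattern differs from $\omega$, plus $\mathbb 1[a_t\ne a]$. This is a control. For each good pattern use the row

$$p^\omega_t=\delta\,\sigma\Big(\tfrac12-\mathrm{mis}^\omega_t-\sum_{j\in O(\omega)}(1-m^j_{t-1})\Big).$$

The loading rows contribute $\frac12I$ to $B^\top B$, so $\|B\|<1$ when $\delta$ is small enough. Replace each of $\underline u^j$, $\overline u^j$ and $\mathrm{mis}^\omega$ by an exact control within distance $\xi$.

We prove by induction on $t$ that

$$m^j_{t-1}\in[-\varepsilon,1+\varepsilon],\qquad\text{and}\qquad|m^j_{t-1}-s^j_{t-1}|\le\varepsilon\ \text{ if }j\text{ is old at time }t. \tag{9}$$

This holds at $t=1$. Suppose it holds up to time $t$. A query row with $\mathrm{mis}^\omega_t\ge1$ has negative argument. If $\mathrm{mis}^\omega_t=0$, then $O(\omega)$ is the set of old bits. The argument is then negative unless $c_t=1$, and in that case it is within $n\varepsilon+\xi$ of $\frac12$. Thus no query row fires when $c_t=0$, exactly one fires when $c_t=1$, and

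$$\Big|\frac2\delta\sum_\omega p_t^\omega-c_t\Big|\le2(n\varepsilon+\xi). \tag{10}$$

A firing query changes only the coordinates of old bits, each by at most $\delta^2$. A loading step moves $m^j$ a fraction $\alpha/4$ of the way to a point within $2\xi$ of $s^j_{t-2}$, so it preserves $[-\varepsilon,1+\varepsilon]$. At every other step, $m^j$ is exactly unchanged.

If $j$ is old at time $t$, then either it has never been written, or $\ell$ loading steps with its current value were completed by time $t-1$. Since then, at most $\nu+1$ queries have fired, counting time $t$. By Equation 8, $m_t^j$ is within $\varepsilon$ of $s^j_{t-1}$. The same estimate covers a bit that completes its loading at time $t$ and becomes old at time $t+1$. This proves Equation 9 at time $t+1$.

In particular $\mathbf m$ is bounded, so Lemma 5 applies. Letting $\varepsilon\to0$ in Equation 10 gives $c\in\mathcal E$.

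(ii) Use the same construction with one bit and no query rows. At a loading step, $m_{t-1}-2(p_t^+-p_t^-)$ is within $2\xi$ of $s_{t-2}$. At any other step, $p_t^\pm=0$ and $m_{t-1}$ is within $\varepsilon$ of $s_{t-2}$. Since $m_{t-1}=m_t+\frac\alpha2(p_t^+-p_t^-)$, Lemma 5 shows that the signal $s_{t-2}-s_0$ lies in $\mathcal A$. Adding the last two increments, which lie in $\mathcal E$, gives $s_t-s_0$. ■

**Step 4: computing the target.** Take the machine of Lemma 3 for the syntactic morphism of $f$. At time $t$, call an index $j<n$ *quiet* if register $j+1$ is kept and $\pi_j[a_t]\,\mathcal R\,\pi_j$, where $\pi_j$ is evaluated before the step. Let $d_t$ be the least quiet index, or $n$ if there is none.

Whether $d_t\ge j$ depends only on $a_t,b^1_{t-1},\dots,b^{j-1}_{t-1}$. Call a tuple $(a,\gamma_1,\dots,\gamma_j)$ *active* if these values of the letter and the registers give $d_t\ge j$. We claim that for every active tuple,

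$$c_t=\mathbb 1[a_t=a,\ b^1_{t-1}=\gamma_1,\dots,b^j_{t-1}=\gamma_j]\quad\text{lies in }\mathcal E. \tag{11}$$

Induct on $j$. The case $j=0$ is Lemma 4. For $i\le j$, a write to register $i$ entails writes to all earlier registers. The write signals of the bit $\mathbb 1[b^i=\gamma_i]$ are therefore sums of indicators of active tuples with $i-1$ register entries. By induction, it is a stored bit.

Now consider a time interval without a write to register $i$. Throughout it, $\pi_{i-1}$ is multiplied on the right by the input. Whenever $c_t=1$, the index $i-1$ is not quiet, so the set $\pi_{i-1}M$ shrinks strictly. This happens at most $|M|$ times. Lemma 6(i) proves the claim.

By linearity, every signal determined by $(a_t,b^1_{t-1},\dots,b^{d_t}_{t-1})$ lies in $\mathcal E$. Write

$$f=F(1)+\sum_{j=1}^n g^j,\qquad g^j=F(\pi_j)-F(\pi_{j-1}).$$

Suppose $d=d_t<j$. All registers after the $d$-th are kept, so $\pi_j$ and $\pi_{j-1}$ are both multiplied by $[a_t]$. Both belong to $M\pi_d$, and $\pi_d[a_t]\,\mathcal R\,\pi_d$. By Equation 2, $F(\pi_j)$ and $F(\pi_{j-1})$ change by the same amount. Hence $g^j$ is unchanged.

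If instead $d_t\ge j$, the values of $g^j$ before and after the step are determined by $a_t,b^1_{t-1},\dots,b^j_{t-1}$.

Each indicator $\mathbb 1[g^j=\gamma]$, regarded as written whenever $d_t\ge j$, is therefore a stored bit whose increment lies in $\mathcal E$. Lemma 6(ii) gives $f-F(1)\in\mathcal A$. So split cells with output bias $F(1)$ approximate $f$ uniformly.

**Step 5: making the matrix orthogonal.** We use a variant of the idea of Emami et al. (2019), which completes a matrix with inactive ReLU units. For $\|A\|\le1$, the map

$$\mathbf U(\mathbf h,\mathbf h',\mathbf h'')=\big(A\mathbf h+(I-AA^\top)^{1/2}\mathbf h'',\ \ (I-A^\top A)^{1/2}\mathbf h-A^\top\mathbf h'',\ \ -\mathbf h'\big)$$

is orthogonal, as the singular value decomposition of $A$ shows. Give the new blocks zero input weights and biases. All states are nonnegative, so $\mathbf h''$ stays zero. The block $\mathbf h$ then evolves as it did under $A$, and $\mathbf h'$ is bounded. This proves (a) with bounded states. ■

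### A.2 Proof of Theorem 2

We say that $s$ is *below* $s'$ if $s\in Ms'M$. The classes of this preorder are the $\mathcal J$-classes. We use these standard facts about finite monoids (Pin, 1986).

- The relation $\mathcal L$ is preserved by right multiplication.
- If $xs$ and $x$ are in the same $\mathcal J$-class, then $xs\,\mathcal R\,x$. If $xs$ and $s$ are, then $xs\,\mathcal L\,s$.
- An $\mathcal R$-class and an $\mathcal L$-class in the same $\mathcal J$-class intersect. If $M$ is aperiodic, they share exactly one element, and the $\mathcal J$-class of $1$ is $\{1\}$.
- (Green's lemma) For $\mathcal R$-classes $R',R$ in one $\mathcal J$-class, there is $p\in M$ with $pR'=R$ and $pr\,\mathcal L\,r$ for all $r\in R'$.

**Lemma 7** *Suppose $f$ settles. Let $Y$ be a nonempty set of words, let $\varepsilon>0$, and take finitely many functions of the form $\Delta(w)=f(uw)-f(u'w)$. There is $e\in Y$ such that $|\Delta(ey)-\Delta(e)|\le\varepsilon$ for each of these functions and every word $y$ with $ey\in Y$.*

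*Proof.* Otherwise we can repeatedly extend a word within $Y$, each time changing one of the functions by more than $\varepsilon$. One of them then fails to converge along the resulting infinite sequence. ■

#### Necessity

Let $\hat y$ recognize $L$. By Lemmas 1 and 2, $\hat y$ settles and $M$ is aperiodic. Put $\varepsilon=1/(2|M|+2)$.

In each $\mathcal J$-class $J$, fix an $\mathcal R$-class $R_J$. For every $\mathcal R$-class $R\subseteq J$, fix a word $p_R$ whose image carries $R_J$ to $R$ as in Green's lemma.

We process the $\mathcal J$-classes with lower classes first. Suppose a word $q_x$ has been chosen for every $x$ strictly below $J$. Apply Lemma 7 to $\hat y$, the set $Y=\{w:[w]\in R_J\}$, and all pairs

$$(p_R,\emptyset)\quad\text{and}\quad(q_xp_R,\emptyset),\qquad R\subseteq J,\quad x\text{ strictly below }J.$$

Call the resulting word $e_J$. For $s\in J$, let $Z_s$ be the set of words $w$ that begin with $e_J$ and satisfy $[w]\in R_J$ and $[w]\,\mathcal L\,s$. This set is nonempty and depends only on the $\mathcal L$-class of $s$. Choose $q_s\in Z_s$, using the same word throughout each $\mathcal L$-class.

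For $R\subseteq J$ and $x$ strictly below $J$, define

$$\mu(R)=\hat y(p_Re_J)-\hat y(e_J),\qquad \lambda(x,R)=\hat y(q_xp_Re_J)-\hat y(e_J).$$

Set $\lambda(x,R)=0$ for all other $x$.

Let $w\in Z_s$ and $R=R(s)$. The element $[p_Rw]$ lies in $R$ and in the $\mathcal L$-class of $s$, so it equals $s$. By the choice of $e_J$,

$$\mu(R)+\hat y(w)\ \text{ is within }\varepsilon\text{ of }\ \hat y(p_Rw)\in K_s. \tag{12}$$

Suppose also that $xs\,\mathcal R\,x$ and that $x$ is strictly below $s$. Then $[q_xp_Rw]=[q_x]s$ is $\mathcal L$-equivalent to $xs$. It therefore lies in the $\mathcal J$-class of $[q_x]$, and hence in its $\mathcal R$-class. Thus

$$q_xp_Rw\in Z_{xs},\qquad\text{and}\qquad\lambda(x,R)+\hat y(w)\ \text{ is within }\varepsilon\text{ of }\ \hat y(q_xp_Rw). \tag{13}$$

Now define finite sets $X_r\subset\mathbb R$ for $r\in M$, this time with higher classes first. The set $X_r$ consists of $\hat y(q_r)$ and all points of the sets $\lambda(x,R(s))+X_s$ for which $xs\,\mathcal L\,r$, $xs\,\mathcal R\,x$ and $x$ is strictly below $s$. By Equation 13 and induction, every point of $X_r$ is within $|M|\varepsilon$ of a point of $\hat y(Z_r)$.

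Let $I_r$ be the convex hull of $X_r$. Equation 3 holds by construction, and so does Equation 4 when $x$ is strictly below $s$. In the remaining case of Equation 4, the elements $x,s,xs$ share a $\mathcal J$-class. Then $xs\,\mathcal L\,s$ and $\lambda=0$, so the inclusion follows from Equation 3.

By Equation 12, every point of $\mu(R(s))+I_s$ is within $(|M|+1)\varepsilon=\frac12$ of $K_s$. Multiplying all intervals and shifts by $2$ gives a solution of the separation system.

#### Sufficiency

Let $M$ be aperiodic, and fix a solution of the system. We construct a score with the correct signs that satisfies Theorem 1(b).

Define $g(w)$ recursively. If $[w]=1$, let $g(w)$ be the left endpoint of $I_1$. Otherwise let $\bar w$ be the shortest suffix of $w$ whose image is in the $\mathcal J$-class of $[w]$. Write $\bar w=mw'$, where $m$ is the shortest prefix of $\bar w$ with image in that class, and set

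$$g(w)=\lambda\big([m],R([w'])\big)+g(w'). \tag{14}$$

The word $m$ is nonempty, so $[w']$ is strictly above $[w]$. The recursion thus ends within $|M|$ steps. Define

$$f(w)=\mu(R([w]))+g(w).$$

*The signs are correct.* We have $[m][w']\,\mathcal R\,[m]$ and $[\bar w]\,\mathcal L\,[w]$. By induction and Equations 3 and 4, $g(w)\in I_{[\bar w]}=I_{[w]}$. Equation 5 gives $f(w)\in K_{[w]}$.

*The score is finite-state and star-free.* Since $M$ is aperiodic, the assertion that a factor has a given image in $M$ is first-order definable. The recursion selects at most $2|M|$ positions, each as the first or last position satisfying such a condition relative to those already selected. The value $f(w)$ depends only on the images of the factors that these positions delimit. So $f$ has finitely many values and first-order definable level sets.

*The score settles.* Fix an infinite sequence $z$, and write $z(i,t]=z_{i+1}\cdots z_t$. For fixed $i$ and large $t$, the image of $z(i,t]$ stays in one $\mathcal R$-class $R_i$. Let $J_i$ be the $\mathcal J$-class containing it. Each $J_i$ is below $J_{i+1}$, so $J_i=J_{i_0}$ for some $i_0$ and all $i\ge i_0$.

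We claim that $g(z(i,t])-g(z(i_0,t])$ is eventually constant in $t$, for every $i$. If $J_i=J_{i_0}$, then for large $t$ the two words both have image $1$ or have the same suffix $\bar w$. The difference is then zero.

Otherwise let $k$ be the last index with $J_k=J_i$. For large $t$, the suffix selected for $z(i,t]$ is $z(k,t]$. Its prefix $m$ is $z(k,k']$ for some $k'>k$ that does not depend on $t$. Equation 14 gives

$$g(z(i,t])=\lambda([m],R_{k'})+g(z(k',t])$$

for all large $t$. Since $k'>i$, the claim follows by downward induction on $i$.

The term $\mu(R([z(i,t]]))$ is also eventually constant. Apply these facts to a sequence beginning with a word $u$, at $i=0$ and $i=|u|$. They show that the difference between the scores for the prefixes $u$ and $\emptyset$ is eventually constant along every continuation. Hence $f$ settles.

By Theorem 1, a SGORNN with bounded states approximates $2f$ within $1$, and this network recognizes $L$. Aperiodicity and the relations $\mathcal R,\mathcal L$ can be computed in polynomial time from the multiplication table. Linear programming then decides the separation system in polynomial time. ■

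The remark after the theorem follows by the argument of Rabin (1963). The updates do not increase distances. So in a network recognizing $L$, two words $u,u'$ with $\|\mathbf v\|\,\|\mathbf h(u)-\mathbf h(u')\|<2$ have the same accepted continuations. If the states are bounded, there are only finitely many sets of accepted continuations, and $L$ is regular.

### A.3 Details of Corollary 1

(i) Necessity is Lemma 2. For sufficiency, note that Equation 11 was proved without using Equation 2. Register $j$ is written only when $d_t\ge j$, so each $\mathbb 1[b^j=\gamma]$ is a stored bit with increment in $\mathcal E$. By Lemma 6(ii), direct sums and Step 5, one orthogonal cell approximates all these bits by affine readouts.

The indicator of a full register configuration is $\sigma\big(\sum_j\mathbb 1[b^j=\gamma_j]-n+1\big)$. The configuration determines $[w]$, so a linear combination of these units recognizes the language.

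(ii) The second cell receives the first cell's state $\mathbf h_t$ as input. The proof of Lemma 4 applies to it with $\theta(a_t)$ replaced by any affine function of the bounded vector $\mathbf h_t$. Its linear readout can therefore approximate any readout with one hidden layer, at all $t\ge1$. The output bias sets the value on the empty word, and a constant hidden unit compensates for it at later times.

(iii) The construction in Appendix A.1 includes $\alpha=1$, which gives the inclusion. The ungated scalar cell $h_t=\sigma(1-h_{t-1})$ recognizes the words of even length. That language is not star-free, so the inclusion is strict. ■

### A.4 Details of Corollary 2

Every word acts idempotently on the bits, so all these targets have aperiodic monoids. Each bit settles, since the difference between two runs changes at most once. By Theorem 1, every affine function of the bits can be approximated, and hence every threshold function is recognized.

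Conversely, let $\hat y$ be the output of a SGORNN, and let $\varepsilon>0$. We choose words $e_1,\dots,e_n$ in turn, writing

$$w(b_1,\dots,b_i)=(1,b_1)\,e_1\cdots(i,b_i)\,e_i .$$

To obtain $e_i$, let $u$ be the word $w(0,\dots,0)$ with $i-1$ zeros. Apply Lemma 7 to the prefixes $u\,(i,1)$ and $u\,(i,0)$, with $Y$ the set of words that address only bits after $i$. Let $\theta_i$ be the difference of the two outputs after $e_i$.

For any $b_{i+1},\dots,b_n$, changing $b_i$ from $0$ to $1$ in $w(0,\dots,0,b_i,\dots,b_n)$ changes the output by $\theta_i$, up to an error of $\varepsilon$. Telescoping gives

$$\Big|\hat y(w(b))-\hat y(w(0))-\sum_{i=1}^n\theta_ib_i\Big|\le n\varepsilon\qquad\text{for all }b\in\{0,1\}^n .$$

If $\hat y$ recognizes a Boolean function, taking $\varepsilon<1/n$ gives an affine function with the same signs. If a real function can be approximated to every accuracy, it is a limit of affine functions on $\{0,1\}^n$, and so it is affine. ■
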